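\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Resilient Average Consensus via Two-hop Detection in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Yuan and Ishii on resilient average consensus in synchronous directed networks. Each normal agent has at most $f\geq1$ malicious in-neighbors, and messages are local broadcasts from identifiable senders. The theorem says that their fully distributed algorithm detects the misbehaving agents if and only if a condition on two-hop paths holds. It also says that the normal agents then compute the exact average if the graph is $(f+1)$-strongly connected. We give a short and self-contained proof. Detection is understood to exclude false accusations, and details left open by the original pseudocode are fixed by conventions that we list. For the detection part, one induction shows that the tests run by a normal agent coincide with the definition of proper behavior. For the averaging part, one telescoping sum accounts for all recovery steps. The proof also shows that, under the two-hop condition, ordinary strong connectivity is enough.
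\end{abstract}

\begin{IEEEkeywords}
Average consensus, directed networks, fault detection, malicious agents.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{verage} consensus asks the agents of a network to compute the mean of their initial values by local exchanges. In directed networks, this can be done by the push-sum algorithm \cite{kempe} and its running-sum version \cite{running}. Both rely on the conservation of a total mass, so one misbehaving agent can move the limit anywhere. In the resilient average consensus (RAC) problem, the normal agents must reach the exact average of the agents that never misbehave.

Discarding extreme values, as in \cite{leblanc}, gives agreement but does not preserve the average. Exact averaging has been obtained by flooding the initial values \cite{dibaji} and, in undirected networks, by detection and compensation \cite{zheng,local}. For directed networks, Hadjicostis and Dom\'inguez-Garc\'ia \cite{trust} showed how running sums undo the influence of an agent once it is known to be malicious. Yuan and Ishii \cite{YI} combined this recovery scheme with majority voting over two-hop paths, which they had developed in \cite{YI21}. Their main result, \cite[Theorem~1]{YI}, characterizes the graphs on which the detection succeeds and gives a connectivity condition for RAC.

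In this paper, we give a simpler proof of that theorem. The only earlier proof known to us is the one in \cite{YI}. It verifies the entries of a message case by case and derives formulas for reconstructing a neighbor's update. For convergence, it invokes a proposition whose proof is left to \cite{trust}. Table~\ref{tab} compares the two arguments.

\begin{table}[t]
\centering
\caption{Comparison of the Two Proofs}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
 & Proof in \cite{YI} & This paper\\
\midrule
Detection & Cases and reconstruction & One induction\\
Necessity & Written for condition 1) & All three conditions\\
Convergence & Quoted from \cite{trust} & Proved directly\\
Connectivity & $(f+1)$-strong & Strong\\
\bottomrule
\end{tabular}
\end{table}

Our proof rests on three observations. First, the messages of the whole network determine which nodes have misbehaved, and voting gives each normal node an exact local copy of this information. Its tests then become the definition of proper behavior, so no attack has to be examined separately. Second, the averaging rule telescopes into an identity that does not depend on when earlier detections took place. Third, the two-hop condition lets us replace the adversaries on a shortest path by normal nodes. This makes $(f+1)$-strong connectivity equivalent to strong connectivity under that condition, which \cite{YI} shows for undirected graphs by a longer argument.

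Several ingredients come from earlier work. The algorithms, the graph condition, the $2f+1$ majority count and the use of a tied vote for necessity are from \cite{YI,YI21}. The telescoped identity is the local invariant of Hadjicostis and Dom\'inguez-Garc\'ia, in a form that allows removals. They derive mass conservation from it in \cite[Lemmas~3 and~4]{invariant} and use such invariants to check and remove nodes in \cite{local,shadow}. The contraction estimate is Doeblin's classical argument; see, e.g., \cite{seneta}.

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:rac} treats the averaging. Section~\ref{sec:det} states the detection algorithm with our conventions and proves the theorem. Section~\ref{sec:con} concludes. We keep the names Algorithm~1 and Algorithm~3 from \cite{YI}.

\section{Preliminaries and Problem Setting}\label{sec:pre}

\subsection{Graph Notions}

Let $\cG=(\cV,\mathcal{E})$ be a directed graph with $n$ nodes and no self-loops, where $(j,i)\in\mathcal{E}$ means that $i$ hears $j$. We write $\cN_i^-$ and $\cN_i^+$ for the sets of in- and out-neighbors of $i$, and $\cN_i^\pm$ for their union. For $h\neq i$, the nodes of
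\[
\cR_{hi}=\cN_h^+\cap\cN_i^-
\]
are the \emph{relays} of $h$ at $i$. They are the middle nodes of the two-hop paths from $h$ to $i$. If there is at least one, $h$ is a \emph{two-hop in-neighbor} of $i$.

A set $\cA\subseteq\cV$ is \emph{$f$-local} if every node outside it has at most $f$ in-neighbors in it. The graph is \emph{$(f+1)$-strongly connected} if deleting any $f$-local set leaves a strongly connected graph. Since the empty set is $f$-local, such a graph is strongly connected.

\subsection{Update Rule and Information Sets}

Node $i$ keeps a state $w_i[k]=(y_i[k],z_i[k])$, a running sum $s_i[k]\in\mathbb{R}^2$, and a copy $\delta_{ih}[k]\in\mathbb{R}^2$ of the running sum of each $h\in\cN_i^-\cup\{i\}$. Thus $s_i$ and $\delta_{ih}$ stand for the pairs $(\lambda_i,\gamma_i)$ and $(\delta_{ih},\omega_{ih})$ of \cite{YI}. The detection algorithm supplies the set $\cA_i[k]\subseteq\cN_i^\pm$ of neighbors detected by time $k$. Put $d_i[k]=|\cN_i^+\setminus\cA_i[k]|$.

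\smallskip
\noindent\textbf{Algorithm 1 (averaging).} Start from $w_i[0]=(x_i[0],1)$, $\cA_i[0]=\emptyset$ and $s_i[0]=\delta_{ih}[0]=0$. Then compute
\begin{align}
\delta_{ih}[k]&=\begin{cases}s_h[k],&h\notin\cA_i[k],\\0,&h\in\cA_i[k],\end{cases}\label{copy}\\
w_i[k]&=\sum_{h\in\cN_i^-\cup\{i\}}\big(\delta_{ih}[k]-\delta_{ih}[k-1]\big)\notag\\
&\qquad+\big(d_i[k-1]-d_i[k]\big)s_i[k],\label{state}\\
s_i[k+1]&=s_i[k]+\frac{w_i[k]}{1+d_i[k]},\label{sum}
\end{align}
where \eqref{copy} and \eqref{state} apply for $k\geq1$ and \eqref{sum} for $k\geq0$. The output is $r_i[k]=y_i[k]/z_i[k]$.
\smallskip

Rounds are synchronous. At time $k+1$, node $i$ broadcasts its information set
\begin{equation}\label{phi}
\Phi_i[k]=\Big(\cA_i[k],\ s_i[k+1],\ \{(h,\delta_{ih}[k])\}_{h\in\cN_i^-\cup\{i\}}\Big).
\end{equation}
For $k=0$, only $s_i[1]$ is transmitted, and the other entries are understood to have their initial values.

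\subsection{Threat Model}

The nodes are divided into a normal set $\cN$ and an $f$-local adversary set $\cA$. A normal node runs the algorithms and knows its own neighbors and those of its in-neighbors. The adversaries know everything and may collude. At each time, an adversary may stay silent or send an arbitrary message, with arbitrary IDs and values inside, but all its out-neighbors receive the same one. Received messages are indexed by the in-neighbor that sent them, as in the pseudocode and the proof in \cite{YI}.

For an adversary $j$, the symbols in \eqref{phi} denote the entries that it actually broadcasts. Its initial state is the announced one, $(x_j[0],z_j[0])=w_j[0]=(1+|\cN_j^+|)s_j[1]$.

We next spell out what it means to behave against Algorithm~1. As in \cite{YI}, this covers wrong updates, altered copies and false detection reports.

\begin{definition}\label{def:proper}
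The sets $\cF[k]$ of nodes that have \emph{misbehaved} by time $k$ are defined as follows. Let $\cF[-1]=\cF[0]=\emptyset$. The set $\cF[k+1]$ consists of $\cF[k]$ and every node $j\notin\cF[k]$ that violates one of these requirements at time $k+1$:
\begin{itemize}
\item[P1)] $\Phi_j[k]$ is sent in the form \eqref{phi}, with $\cA_j[k]\subseteq\cN_j^\pm$.
\item[P2)] Its report is truthful:
\[
(\cN_j^-\cap\cF[k])\cup(\cN_j^+\cap\cF[k-1])\subseteq\cA_j[k]\subseteq\cF[k].
\]
\item[P3)] Its copies $\delta_{jh}[k]$ obey \eqref{copy}.
\item[P4)] Its running sum obeys \eqref{state} and \eqref{sum}, and $z_j[0]=1$.
\end{itemize}
\end{definition}

Requirement P2 allows one extra step for reporting an out-neighbor, which may be two hops away. When P1 and P2 hold, P3 is equivalent to
\begin{equation}\label{sigma}
\delta_{jh}[k]=\sigma_h[k]:=\begin{cases}s_h[k],&h\notin\cF[k],\\0,&h\in\cF[k],\end{cases}
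\end{equation}
for all $h\in\cN_j^-\cup\{j\}$. The value $\sigma_h[k]$ does not depend on $j$, even if $h$ is an adversary.

\section{Resilient Average Consensus}\label{sec:rac}

\subsection{Problem Statement}

Let $\cN_0$ be the set of nodes that never misbehave. It may contain adversaries that act properly forever. Following \cite{YI}, we say that RAC is achieved if every normal node $i$ satisfies
\[
r_i[k]\to\overline X:=\frac1{|\cN_0|}\sum_{j\in\cN_0}x_j[0]\quad\text{as }k\to\infty.
\]

\subsection{Convergence Analysis}

The next result uses only Definition~\ref{def:proper}, and not the way in which the reports are obtained.

\begin{proposition}\label{prop}
Suppose that $i\in\cN_0$ is reachable from every node of $\cN_0$ by a path inside $\cN_0$. Then $z_i[k]>0$ for all large $k$, and $r_i[k]\to\overline X$ geometrically.
\end{proposition}

\begin{IEEEproof}
For $j\in\cN_0$ and $k\geq1$, \eqref{state} and \eqref{sum} say that $(1+d_j[k])s_j[k+1]-(1+d_j[k-1])s_j[k]$ equals $\sum_h(\delta_{jh}[k]-\delta_{jh}[k-1])$. Summing over time gives
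\begin{equation}\label{inv}
(1+d_j[k])\,s_j[k+1]=w_j[0]+\sum_{h\in\cN_j^-\cup\{j\}}\delta_{jh}[k].
\end{equation}

The sets $\cF[k]$ increase, so there is $K$ with $\cF[k-1]=\cV\setminus\cN_0$ for all $k\geq K$. For such $k$, P2 gives $d_j[k]=d_j:=|\cN_j^+\cap\cN_0|$. Index vectors and matrices by $\cN_0$ and put $v_j[k]=(1+d_j)s_j[k]$. Let $P_{jh}=1/(1+d_h)$ if $h\in\cN_j^-\cup\{j\}$, and $P_{jh}=0$ otherwise. Then $P$ is column stochastic. By \eqref{sigma}, equations \eqref{inv} and \eqref{sum} read
\[
v[k+1]=w[0]+Pv[k],\qquad w[k]=v[k+1]-v[k].
\]
Hence, for $k\geq K$,
\[
w[k+1]=Pw[k],\qquad \one^{\!\top}w[k]=\one^{\!\top}w[0].
\]

Since $P$ has a positive diagonal and every node reaches $i$, all entries in row $i$ of $P^n$ are at least some $\varepsilon>0$. Subtracting $\varepsilon$ from them leaves a nonnegative matrix with column sums $1-\varepsilon$, which acts like $P^n$ on vectors of sum zero. So $\|P^ne\|_1\leq(1-\varepsilon)\|e\|_1$ for such vectors $e$, and $P^me\to0$ geometrically.

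Both $y[K]-\overline Xz[K]$ and $z[K]-\one$ have sum zero. Therefore $y_i[k]-\overline Xz_i[k]\to0$ geometrically, while $z_i[K+m]=(P^m\one)_i+o(1)\geq\varepsilon+o(1)$. Dividing proves the claim.
\end{IEEEproof}

\section{Fully Distributed Detection in Directed Networks}\label{sec:det}

\subsection{Detection Algorithm}

Besides $\cA_i[k]$, node $i$ keeps a private record $\cB_i[k]$ of all the nodes it has detected, with $\cB_i[-1]=\emptyset$. In the notation of \cite{YI}, this is $\cA_i\cup\cA_i^2$ just after the vote at time $k+1$.

\smallskip
\noindent\textbf{Algorithm 3 (detection).} At time $k+1$, $k\geq0$, node $i$ proceeds as follows.

\emph{Voting} (malformed messages are ignored). The set $\cB_i[k]$ consists of $\cB_i[k-1]\cup\cA_i[k]$ and every $h\neq i$ that lies in $\cA_p[k]$ for at least $f+1$ relays $p\in\cR_{hi}$. The check value $c_{ih}[k]$ is $\delta_{ih}[k]$ if $h\in\cN_i^-\cup\{i\}$. For other $h$, it is the value of more than half of the received copies $\delta_{ph}[k]$, if there is such a value.

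\emph{Testing.} An in-neighbor $j\notin\cB_i[k]$ is \emph{rejected} if it fails one of these tests:
\begin{itemize}
\item[T1)] Requirement P1 holds.
\item[T2)] Its report agrees with the record:
\[
(\cN_j^-\cap\cB_i[k])\cup(\cN_j^+\cap\cB_i[k-1])\subseteq\cA_j[k]\subseteq\cB_i[k].
\]
\item[T3)] $\delta_{jh}[k]=c_{ih}[k]$ for all $h\in\cN_j^-\cup\{j\}$.
\item[T4)] Requirement P4 holds. This is a computation on the entries of $\Phi_j[k]$ and, for $k\geq1$, of $\Phi_j[k-1]$.
\end{itemize}

\emph{Output.} The set $\cA_i[k+1]$ consists of $\cN_i^\pm\cap\cB_i[k]$ and the rejected nodes.
\smallskip

Tests T1, T3 and T4 are Steps 2, 3 and 4 of \cite{YI}. Test T2 combines Steps 1a and 1b with the accusation of reporters that contradict the vote. Where the pseudocode leaves room for interpretation, we have adopted the following conventions.
\begin{enumerate}
\item The votes on $h$ are cast by its relays, as in the proof in \cite{YI}.
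\item A copy for which there is no check value fails T3. The check value of a detected in-neighbor is zero, as \eqref{copy} requires.
\item A report lists only neighbors of its sender, and the one-step allowance of Step 1b applies to the sender's out-neighbors.
\item An initial message is valid only if $z_j[0]=1$.
\end{enumerate}
Section~\ref{sec:disc} discusses the role of these conventions.

\subsection{Necessary and Sufficient Graph Structure}

Node $h$ is \emph{detectable} by $i$ if $h\in\cN_i^-\cup\{i\}$ or $|\cR_{hi}|\geq2f+1$. Let $\cD_i$ be the set of such nodes. The graph condition is that of \cite[Assumption~4]{YI}.

\begin{assumption}\label{cond}
For every node $i$, the set $\cD_i$ contains
\begin{enumerate}
\item the two-hop in-neighbors of $i$;
\item the out-neighbors of $i$;
\item the out-neighbors of the in-neighbors of $i$.
\end{enumerate}
\end{assumption}

\begin{definition}
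Detection is \emph{correct} on $\cG$ if the following holds for all $f$-local adversary sets, initial values and attacks. No normal node $i$ ever records a normal node in $\cB_i$, and it eventually records every misbehaving adversary among its out-neighbors and its in-neighbors within two hops.
\end{definition}

One graph lemma is needed for the consensus statement.

\begin{lemma}\label{path}
Let $\cG$ satisfy condition 1) of Assumption~\ref{cond}. If a normal node $i$ is reachable from a node $h$, then some shortest path from $h$ to $i$ has only normal intermediate nodes.
\end{lemma}

\begin{IEEEproof}
Take a shortest path $(u_0,\dots,u_m)$ from $h$ to $i$, and treat $t=m-1,\dots,1$ in turn, with $u_{t+1}$ already normal. Node $u_{t-1}$ is a two-hop in-neighbor of $u_{t+1}$, and it is not an in-neighbor because the path is shortest. So it has at least $2f+1$ relays at $u_{t+1}$, and one of them is normal. Putting that relay in place of $u_t$ gives another shortest path.
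\end{IEEEproof}

We can now state and prove \cite[Theorem~1]{YI}, with a weaker connectivity hypothesis in part (b).

\begin{theorem}\label{main}
Let $f\geq1$. In the $f$-local malicious model of Section~\ref{sec:pre}, let the normal nodes run Algorithms~1 and~3 as stated above.

(a) Detection is correct on $\cG$ if and only if $\cG$ satisfies Assumption~\ref{cond}. In that case, a misbehaving in-neighbor is detected at the time of its first violation, and a misbehaving out-neighbor or two-hop in-neighbor at most one step later.

(b) Under Assumption~\ref{cond}, RAC is achieved if $\cG$ is strongly connected, and in particular if it is $(f+1)$-strongly connected.
\end{theorem}

\begin{IEEEproof}
\emph{(a) Necessity:} Suppose that a node $h\notin\cD_i$ violates one of the three conditions. Then $h\notin\cN_i^-\cup\{i\}$ and $m:=|\cR_{hi}|\leq2f$. We use adversary sets of size at most $f$, which are always $f$-local.

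If $m\geq2$, let $\lceil m/2\rceil$ of the relays be the adversaries. They act normally at time 1, so nobody is rejected then. At time 2, they send what they would have sent if $x_h[0]$ were larger by one. The true value $s_h[1]$ has no strict majority at $i$. Hence the $\lfloor m/2\rfloor\geq1$ normal relays fail T3, and $i$ records a normal node.

If $m\leq1$, let $h$ be the only adversary and let it stay silent. It is not an in-neighbor of $i$ and has fewer than $f+1$ relays, so $i$ never records it. If $h$ violates condition 1) or 2), this is a missed detection. Otherwise, $h$ is an out-neighbor of a normal node $j\in\cN_i^-$. Either $j$ misses $h$, or $j$ eventually reports $h$, fails T2 and is recorded by $i$. In each case, detection is not correct.

\emph{Sufficiency:} We show by induction on $k$ that every normal node $i$ satisfies
\begin{equation}\label{ind}
\begin{gathered}
i\notin\cF[k],\qquad \cB_i[k-1]=\cD_i\cap\cF[k-1],\\
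\cA_i[k]=(\cN_i^-\cap\cF[k])\cup(\cN_i^+\cap\cF[k-1]).
\end{gathered}
\end{equation}
This gives correctness and the stated delays. For $k=0$, all these sets are empty.

Assume \eqref{ind} for $k$. At time $k+1$, a normal node $p$ satisfies P2 by \eqref{ind}, and P1, P3, P4 by construction. So $p\notin\cF[k+1]$, and $p$ holds the true data on each $h\in\cN_p^-\cup\{p\}$: we have $\delta_{ph}[k]=\sigma_h[k]$, and $h\in\cA_p[k]$ if and only if $h\in\cF[k]$.

Fix a normal node $i$. It holds the true data on $\cN_i^-\cup\{i\}$ itself. Any other node of $\cD_i$ has at least $2f+1$ relays, of which at most $f$ are adversaries. Its true data thus arrive from at least $f+1$ relays, and these form a strict majority. Conversely, any $f+1$ reports on a node include one from a normal relay, so that node lies in $\cF[k]$, and it lies in $\cD_i$ by condition 1). Also, $\cB_i[k-1]\cup\cA_i[k]\subseteq\cD_i\cap\cF[k]$ by \eqref{ind} and condition 2). Hence
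\begin{equation}\label{vote}
\cB_i[k]=\cD_i\cap\cF[k],\qquad c_{ih}[k]=\sigma_h[k]\ \ (h\in\cD_i).
\end{equation}

By conditions 1) and 3), every $j\in\cN_i^-$ has $\cN_j^\pm\cup\{j\}\subseteq\cD_i$. Substituting \eqref{ind} and \eqref{vote} therefore turns T1--T4 into P1--P4, with P3 in the form \eqref{sigma}. So the rejected nodes are exactly the in-neighbors in $\cF[k+1]\setminus\cF[k]$. Since $\cN_i^\pm\cap\cB_i[k]=\cN_i^\pm\cap\cF[k]$, the output rule gives \eqref{ind} for $k+1$.

\emph{(b)} By \eqref{ind}, we have $\cN\subseteq\cN_0$. By Lemma~\ref{path}, each normal node is then reachable from every node of $\cN_0$ by a path inside $\cN_0$. Proposition~\ref{prop} applies.
\end{IEEEproof}

\subsection{Connectivity and Undirected Networks}

Applying Lemma~\ref{path} to pairs of normal nodes gives the following.

\begin{corollary}\label{cor}
A directed graph satisfying condition 1) of Assumption~\ref{cond} is $(f+1)$-strongly connected if and only if it is strongly connected.
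\end{corollary}

In an undirected graph, condition 2) is automatic and condition 3) follows from condition 1). Thus Corollary~\ref{cor} and Theorem~\ref{main} also yield the undirected results \cite[Proposition~3 and Theorem~2]{YI}.

\subsection{Discussion of the Conventions}\label{sec:disc}

The restriction $f\geq1$ and the test $z_j[0]=1$ cannot be dropped. For $f=0$, the directed cycle of length four violates condition 2). Yet its only $0$-local sets are $\emptyset$ and $\cV$, so detection is correct on it. Without the test, a node could announce $z_j[0]=2$, follow the protocol from then on, and change the limit unnoticed.

The first two conventions have natural alternatives. Reports on a two-hop in-neighbor or an out-neighbor might be counted from all in-neighbors, and a copy without a check value might be let through. Neither change affects sufficiency or part (b). Under Assumption~\ref{cond}, the needed check values always exist, and a normal in-neighbor $p$ of $i$ reports only nodes of $\cN_p^\pm\cap\cF[k]\subseteq\cD_i\cap\cF[k]$. So \eqref{vote} still holds.

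With either change, Assumption~\ref{cond} remains necessary for correct detection with the delays in Theorem~\ref{main}(a), which are the delays established in \cite{YI}. The same two attacks show this. If $m\geq2$ and undecided copies are let through, the adversaries pass all tests at time 2. If $m\leq1$ and all reports are counted, then $h\notin\cB_i[1]$, because at time 2 only nodes that hear $h$ can report it. The other cases are unchanged. For these variants, we do not claim necessity when longer delays are allowed.

Finally, \cite{YI} remarks, with a reference to \cite{YI21}, that receivers need not identify the senders of messages. That extension is not treated in the proof of \cite[Theorem~1]{YI}, and we do not treat it here.

\section{Conclusion}\label{sec:con}

We have given a self-contained proof of the detection and averaging theorem of \cite{YI} for the synchronous $f$-local malicious model, under the stated conventions. It consists of an induction for the votes, two attacks for necessity, a telescoping sum with a standard contraction, and an exchange of nodes on a shortest path. Once the two-hop condition holds, the only global property to be checked is strong connectivity. It would be interesting to find the weakest graph condition for RAC when detection may take more than one extra step.

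\end{document}
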